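# A Short Proof of the Profit Guarantee for Variance-based Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

When providers must hold spare capacity, users with volatile demand are more expensive to serve than users with steady demand. Dierks and Seuken modeled this as a duopoly with a continuum of user types, in which each provider's unit cost strictly increases with the average type of his users. Their main result is a profit guarantee: under conditions on the costs, some price linear in the type earns more than any constant-price equilibrium, against every individually rational constant price of the competitor. In this paper, we give a shorter proof that uses only the monotonicity of costs. It closes a gap in the original argument and needs just one cost condition: the provider can serve some interval of lowest types at a smaller unit cost than his competitor has for the whole market. For increasing prices that never make a loss, this condition is also necessary. We further shorten the proof of their equilibrium characterization and correct its clause on symmetric providers.

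## 1 Introduction

Electricity suppliers, mobile networks and cloud providers all pay for capacity that is only needed when demand is high. A provider who charges everyone the same unit price therefore makes his steady users subsidize his volatile ones. He could instead charge for variance, but his users can then leave for a competitor who does not.

**Variance-based Pricing.** Dierks and Seuken [2020] asked whether charging for variance pays off under such competition. We write DS2 for their Theorem 2, and so on.¹ Their main result is the profit guarantee formed by DS2 and DS3. Both concern a provider with a linear price whose competitor is restricted to constant prices. DS2 gives cost conditions under which he can avoid all losses and earn a positive profit against every individually rational response. DS3 says that, if he already makes a profit in some constant-price equilibrium, he can earn more than in all such equilibria against every individually rational response.

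Their proofs compute specific slopes. For DS2, the slope is checked through two chains of integral estimates, which require two costs to be within a factor of two of each other. For DS3, the slope is the minimum of a difference quotient of the competitor's cost. The model does not ensure that this minimum exists, and the infimum can be zero, in which case the construction yields no strategy (see Section 6).

**Overview of our Approach.** We show that neither slope has to be computed. In each case, we fix one point of the price line and rotate the line around it. Every sufficiently *steep* line proves DS2, and every sufficiently *flat* increasing line proves DS3. Each verification consists of two comparisons with a monotone cost function. This removes the integral estimates, the minimization and the factor-of-two hypothesis, and it does not require costs to be continuous. The complete proof of the guarantee is Proposition 1 together with Theorems 1 and 2.

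For two providers with linear prices, we also give short proofs of the equilibrium characterization DS5 and of the welfare comparison. The clause of DS5 on symmetric providers is false as stated, and we supply the missing condition. We neither use nor revisit DS1 and DS4.

Several ideas come from Dierks and Seuken, whose proofs are the only earlier ones we know. These are the intercept and the case distinction in Theorem 1, the plan of pricing the competitor out of the market in Theorem 2, and the ideas behind Theorem 3 and Propositions 1 and 2. The main new step is in Theorem 2, where we fix the type at which the price equals the competitor's whole-market cost *before* choosing the slope. The resulting argument is a two-step form of the market unraveling of Akerlof [1970]. Comparing prices with an average cost curve is standard for markets with adverse selection [Einav *et al.*, 2010].

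¹ All numbering and comparisons refer to the arXiv version. We have not compared its proofs with those in the proceedings version.

## 2 Preliminaries

We work in the model of Dierks and Seuken [2020], but assume none of their results. Two providers post prices, after which each user buys one unit from one of them.

### 2.1 Formal Model

A user's type $t\in[0,T]$ represents the variance of her demand. Types have density $f$ and distribution function $F$. Without loss of generality, $0<F(t)<1$ for $0<t<T$: we can remove intervals without mass at both ends and shift the types, which only changes the intercepts of prices. We ignore sets of users of mass zero. We write $\mu(a,b)$ for the average type in $[a,b]$, and set $\bar\mu=\mu(0,T)$.

Provider $j\in\{1,2\}$ posts a price $\rho_j(t)=p_j^f+p_j^\ell t$. He is *innovative* if he may choose any real coefficients, and *conservative* if he must set $p_j^\ell=0$. Every user joins a provider who is cheapest for her. If $\rho_1\neq\rho_2$, one provider thus obtains $[0,x]$ and the other $[x,T]$, for some *cutoff* $x\in[0,T]$. If $\rho_1=\rho_2$, the model also admits only user profiles of this form. We call the intervals $[0,x]$ and $[x,T]$ *segments*.

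Serving a segment $S=[a,b]$ of positive mass costs provider $j$ the amount $c_j(S)=c_j(a,b)$ per unit. This cost strictly increases with the average type of $S$. We write $C_j=c_j(0,T)$ for the unit cost of the whole market. Moving the cutoff to the right across positive mass raises the average type on both sides of it. Hence:

> **(M)** The costs $c_j(0,x)$, for $0<x\le T$, and $c_j(x,T)$, for $0\le x<T$, are non-decreasing in $x$. Moreover, $c_j(x,T)>C_j$ for $0<x<T$.

We use no other property of the costs.

The profit from serving $S$ at price $\rho$ is
$$V_j(\rho,S)=\int_S\bigl(\rho(t)-c_j(S)\bigr)f(t)\,dt,$$
which is zero if $S$ has no mass. If provider $j$ obtains $S_j$, he earns $\pi_j=V_j(\rho_j,S_j)$. His price is an *individually rational response* to his competitor's price $\rho_{-j}$ if $\pi_j\ge0$ under some admissible user profile.

### 2.2 Equilibrium Concept

**Definition 1.** Two prices and an admissible user profile form a *Bayes-Nash equilibrium (BNE)* if neither provider has another available price that earns him strictly more under some user profile admissible after the change. A *constant BNE* is a BNE of the game with two conservative providers.

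## 3 Profit Analysis with Conservative Providers

We begin with the benchmark that variance-based pricing has to beat. It follows from the usual Bertrand argument.

**Proposition 1.** *In every constant BNE, one provider serves the whole market. The highest profit of provider 1 in a constant BNE is $\Delta=\max\{0,\,C_2-C_1\}$.*

*Proof.* Let $p$ be the lower of the two prices in a constant BNE. Each provider can price himself out or slightly undercut $p$, so $\pi_j\ge\max\{0,\,p-C_j\}$. If provider $j$ served $[x,T]$ with $0<x<T$, then $\pi_j\geq 0$ and (M) would give $\pi_j\le p-c_j(x,T)<p-C_j$, a contradiction. So one provider serves everyone. If it is provider 2, then $\pi_1=0$. Otherwise $0=\pi_2\ge p-C_2$, and so $\pi_1=p-C_1\le\Delta$.

The bound is attained when both charge $\max\{C_1,C_2\}$ and all users join a provider with the smallest $C_j$. Neither a higher nor a lower price then helps either provider. ∎

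## 4 Profit Analysis with Innovative Providers

### 4.1 One Provider is Innovative

Let provider 1 post a price $\rho$ with positive slope, and let provider 2 post a constant $p$. Provider 1 then obtains $[0,x]$, where $x$ is the point of $[0,T]$ nearest to the solution of $\rho(t)=p$. In particular, $p\le\rho(x)$ if $x<T$, and $\rho(x)\le p$ if $x>0$. Since $\rho$ is linear, the average payment of his users is $\rho(\mu(0,x))$. Thus,
$$\pi_1=F(x)\bigl[\rho(\mu(0,x))-c_1(0,x)\bigr],\qquad \pi_2=(1-F(x))\bigl[p-c_2(x,T)\bigr],\tag{1}$$
where a provider without users earns zero.

We first show that a steep price always covers provider 1's own cost.

**Theorem 1.** *Let provider 2 be conservative, and suppose that $c_1(0,\bar t)<C_2$ for some $\bar t\in(0,T]$. Then provider 1 has a price with positive slope that earns a non-negative profit against every constant price, and a positive profit against every individually rational response.*

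*Proof.* Let $\rho(t)=c_1(0,\bar t)+st$. As $\mu(0,\bar t)>0$, we can take $s>0$ so large that $\rho(\mu(0,\bar t))>C_1$. By (M),
$$\begin{aligned}
\rho(\mu(0,x))&>c_1(0,\bar t)\ge c_1(0,x)&&\text{for }0<x\le\bar t,\\
\rho(\mu(0,x))&>C_1\ge c_1(0,x)&&\text{for }\bar t<x\le T.
\end{aligned}$$
So $\pi_1>0$ whenever $x>0$. If $x=0$, then $\pi_1=0$ and provider 2 serves everyone at $p\le\rho(0)<C_2$, which is not individually rational. ∎

This is DS2 without its additional hypothesis $c_1(0,\bar t)<C_1<2c_1(0,\bar t)$.

Next, we show that a flat price keeps provider 2 from covering his cost. By Proposition 1, the hypothesis $C_1<C_2$ below holds exactly when provider 1 has a positive profit in some constant BNE.

**Theorem 2.** *Let provider 2 be conservative, and suppose that $C_1<C_2$. Then provider 1 has a price with positive slope that earns a non-negative profit against every constant price, and more than in any constant BNE against every individually rational response.*

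*Proof.* Let $a=\bar\mu/2$ and $\rho(t)=C_2+s(t-a)$. As $C_1<C_2<c_2(a,T)$, we can take $s>0$ so small that $C_1<\rho(t)<c_2(a,T)$ on all of $[0,T]$. Provider 1 then never makes a loss, because his unit cost is at most $C_1$. By (M),
$$\begin{aligned}
\rho(x)&<C_2\le c_2(x,T)&&\text{for }0\le x<a,\\
\rho(x)&<c_2(a,T)\le c_2(x,T)&&\text{for }a\le x<T.
\end{aligned}$$
So whenever $x<T$, we have $p\le\rho(x)<c_2(x,T)$, and provider 2 makes a loss. Every individually rational response therefore leads to $x=T$, and
$$\pi_1=\rho(\bar\mu)-C_1=\Delta+s\bar\mu/2>\Delta .$$
The claim follows from Proposition 1. ∎

This is DS3, with the added conclusion that provider 1 cannot make a loss. In words, provider 2 must charge at least $C_2$ to break even on any users he can attract. At such a price he loses all types below $a$, so he must in fact charge at least $c_2(a,T)$. At that price he loses everyone.

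The two theorems combine into one guarantee, whose cost condition cannot be weakened.

**Corollary 1.** *Let provider 2 be conservative. The following are equivalent.*

1. *There is a $\bar t\in(0,T]$ with $c_1(0,\bar t)<C_2$.*
2. *Provider 1 has a price with positive slope that earns a non-negative profit against every constant price, and more than in any constant BNE against every individually rational response.*

*Proof.* Assume the first statement. If $C_1\ge C_2$, then $\Delta=0$ and Theorem 1 gives the second. Otherwise, Theorem 2 does.

Conversely, let $\rho$ be as in the second statement, and let $p=C_2$. If $x=0$, this response is individually rational and gives $\pi_1=0\le\Delta$, which is excluded. So $x>0$, and $\pi_1\ge0$ together with (1) yields $c_1(0,x)\le\rho(\mu(0,x))<\rho(x)\le C_2$. ∎

### 4.2 Both Providers are Innovative

An innovative provider can win any segment by slightly tilting his competitor's price. Treating all segments at once gives the equilibria without a case analysis.

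**Theorem 3.** *Let both providers be innovative. Prices $\rho_1,\rho_2$ and an admissible user profile $(S_1,S_2)$ form a BNE if and only if $\rho_1=\rho_2=:\rho$ and, for both $j$, the segment $S_j$ maximizes $V_j(\rho,\cdot)$ over all segments.*

*Proof.* Let $M_j=\sup_S V_j(\rho_{-j},S)$, where $S$ ranges over all segments. Whatever provider $j$ charges, his users pay at most $\rho_{-j}$, so
$$\pi_j\le V_j(\rho_{-j},S_j)\le M_j.\tag{2}$$
For $\varepsilon>0$, the prices $\rho_{-j}(t)+\varepsilon(t-a)$ and $\rho_{-j}(t)-\varepsilon(t-a)$ win $[0,a]$ and $[a,T]$, respectively, at a discount of at most $\varepsilon T$. He can thus come arbitrarily close to $M_j$. So we have a BNE exactly when $\pi_j=M_j$ for both $j$. For equal prices, this is the stated condition.

Finally, prices are equal in every BNE. Indeed, some $S_j$ has positive mass, and equality in (2) forces $\rho_1(t)=\rho_2(t)$ for almost all of its users. Two lines that share two points coincide. ∎

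To recover the inequalities of DS5, let provider $i$ serve $[0,x]$ at the common price $\rho$. Neither provider prefers another segment at his own end of the market if and only if, for all $a\in[0,T]$,
$$\begin{aligned}
F(x)c_i(0,x)-F(a)c_i(0,a)&\le\int_a^x\rho(t)f(t)\,dt\\
&\le(1-F(a))c_{-i}(a,T)-(1-F(x))c_{-i}(x,T).
\end{aligned}\tag{3}$$
Here the integral is signed, and terms with mass zero vanish. Neither prefers a segment at the opposite end if and only if, for all $a\in[0,T]$,
$$V_{-i}(\rho,[0,a])\le V_{-i}(\rho,[x,T])\quad\text{and}\quad V_i(\rho,[a,T])\le V_i(\rho,[0,x]).\tag{4}$$
These are the conditions of DS5. However, DS5 drops (4) when $c_1=c_2$, and Section 6 shows that this admits profiles that are not equilibria. The correct statement is as follows.

**Corollary 2.** *Let both providers be innovative, with $c_1=c_2$. Prices $\rho_1,\rho_2$ and an admissible profile in which provider $i$ serves $[0,x]$ form a BNE if and only if $\rho_1=\rho_2$, condition (3) holds, and $\pi_1=\pi_2$.*

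*Proof.* Here $V_1=V_2$. Condition (3) says that $\pi_i$ is the highest profit among lower segments and $\pi_{-i}$ the highest among upper segments. Given this, (4) says that $\pi_i\le\pi_{-i}$ and $\pi_{-i}\le\pi_i$. ∎

## 5 Welfare Analysis

Since all users are served and payments are transfers, social welfare is the negative of the providers' total cost.

**Proposition 2.** *Welfare in any BNE with two innovative providers is at least as high as in any constant BNE.*

*Proof.* By Proposition 1, a constant BNE has welfare $-C_j$ for some $j$. In a BNE with innovative providers and common price $\rho$, Theorem 3 gives $\pi_j\ge\rho(\bar\mu)-C_j$ and $\pi_{-j}\ge0$. Total revenue is $\rho(\bar\mu)$, so welfare is $\pi_1+\pi_2-\rho(\bar\mu)\ge-C_j$. ∎

## 6 Numerical Examples

We illustrate the three differences from the original results. Throughout, types are uniform on $[0,1]$, and $m$ denotes the average type of the segment served.

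**A steep price.** Let $c_1=m$ and $c_2=m/4$, so that $C_1=1/2$ and $C_2=1/8$. Any $\bar t$ with $c_1(0,\bar t)<C_2$ violates $C_1<2c_1(0,\bar t)$, so DS2 does not apply. Theorem 1 applies with $\bar t=1/5$ and $\rho(t)=1/10+5t$.

**A flat price.** Let $c_2=1+(m-1/2)^3$ and $c_1=c_2-1/4$. Both costs are smooth and strictly increasing, and $\Delta=1/4$. The proof of DS3 takes as its slope the minimum over $t$ of
$$\frac{c_2(t,1)-C_2}{t}=\frac{t^2}{8}.$$
This quotient has infimum zero on $(0,1]$, so that proof provides no positive slope. In Theorem 2, we have $a=1/4$ and $c_2(a,1)=1+1/512$, and we may take $s=1/512$. Provider 1 then earns $1/4+1/2048$ against every individually rational response.

**Symmetric providers.** Let $c_1=c_2=\min\{2m,\,m+1/2\}$, and let both providers charge $\rho(t)=2t$. For all $a\in[0,1]$,
$$V_j(\rho,[0,a])=0\quad\text{and}\quad V_j(\rho,[a,1])=\frac{a(1-a)}{2}.$$
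The cutoff $x=1/2$ maximizes both expressions, so (3) holds and DS5 declares this a BNE. Yet the provider with the lower half earns zero, while the price $2t-\varepsilon(t-1/2)$ wins him the upper half and earns $(1-\varepsilon)/8>0$ for $0<\varepsilon<1$.

## 7 Conclusion

In this paper, we have derived the profit guarantee of Dierks and Seuken from the monotonicity of costs. Against a conservative competitor, a provider who is cheaper on the whole market improves on every constant BNE with a nearly flat price. Any other provider can do so with a steep price, as long as his unit cost for some interval of lowest types is below the competitor's unit cost for the whole market. If there is no such interval, no increasing linear price offers this guarantee without a risk of loss. Our prices were chosen for simplicity, and we leave open how large a profit can be guaranteed.
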